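# Optimal error exponents for sparse parity-check codes of large degree below the critical noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Mora and Rivoire derived an "energetic" cavity formula for the error exponent of regular low-density parity-check (LDPC) codes below the critical noise, and regarded it as an approximation at finite connectivity. We prove that, for sufficiently large fixed degrees and in an explicit range of noise, this formula is the best exponent attainable by *any* binary linear code of the same rate whose parity-check matrix has no more non-zero entries. Nothing is assumed about regularity, girth or randomness. On the binary erasure channel (BEC) the range is non-empty at every rate, and on the binary symmetric channel (BSC) it is non-empty at low rates. In these ranges random regular codes reach the optimum, and every optimal sequence of matrices is asymptotically regular and locally tree-like. The proof combines a linear programming bound with a lower bound, valid on every sparse factor graph, for the free energy of a metastable phase.

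## I. Introduction

The error probability of a good code decays exponentially with its length, and the rate of decay is called its error exponent. For LDPC codes [1], the natural measure of cost is the number of ones in the parity-check matrix. One would like to know the largest exponent that a given number of ones can buy, and how these ones should be arranged.

Mora and Rivoire [2] studied the exponents of random LDPC codes under maximum-likelihood decoding with the cavity method. Above a critical noise $p_e$ they attributed errors to exponentially many wrong codewords. Below $p_e$ they attributed them to isolated codewords, and obtained an *energetic* exponent. They considered it only approximate on the BEC, except at infinite connectivity. On the BSC, where it is the "type I" solution of [3], they rejected it at finite connectivity. They also studied the fluctuations of the exponent from code to code, and predicted that atypically good codes cannot be found at exponential cost in probability. This leaves room for much rarer codes, such as algebraic constructions, and for other degree distributions.

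Earlier bounds on the exponents of LDPC codes concern codes drawn from an ensemble [1,4,5]. Bounds that hold for every sparse matrix are known for the gap to capacity [6] and for the minimum distance [7–9], but they do not determine an error exponent. Without a density constraint, linear programming gives lower bounds on distance distributions [10,11], from which the BSC reliability function is known on an interval below the critical rate [12,13]. These results do not detect the cost of sparsity. Closest to our purpose is Ruozzi's theorem that the Bethe approximation bounds the weight enumerator of a linear code from below [14]. That enumerator includes the zero codeword, however, so the inequality is trivial whenever the predicted exponent is positive.

We determine here the optimal exponent exactly, for large fixed degrees and in a range of noise below $p_e$. It is the energetic exponent of [2], with no correction term.

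Section II states the result. Section III bounds the weight enumerator of an arbitrary sparse code, and Secs. IV and V apply this bound to the BEC and the BSC. The longer calculations are in the appendices. Apart from textbook facts, we rely on two published theorems, due to Kotecký and Preiss [15] and to Bollobás and Leader [16]. Both are stated where they are used.

## II. Sparse codes and the energetic exponent

### A. Codes and channels

Fix a rational rate $R\in(0,1)$ and integers $k,\ell$ with $\ell/k=1-R$. The length $N$ tends to infinity along multiples of $k$, and $M=(1-R)N$. Let $\mathcal S_N$ be the set of binary linear codes of length $N$ and rate at least $R$ that have a parity-check matrix with at most $\ell N=kM$ ones.

By discarding dependent rows and adding zero rows, we may assume that this matrix $A$ has exactly $M$ rows. Its factor graph has checks $a$ and bits $i$, whose individual degrees are unrestricted. A *regular* code has all check degrees equal to $k$ and all bit degrees equal to $\ell$.

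Let $P_C$ be the block error probability of $C$ under maximum-likelihood decoding. Put $B=p$ for the BEC with erasure probability $p$, and $B=2\sqrt{p(1-p)}$ for the BSC with flip probability $p<1/2$. The union bound reads
$$
P_C\le U_C(B)=\sum_{x\in C\setminus\{0\}}B^{|x|}, \tag{1}
$$
where $|x|$ is the Hamming weight. We shall use
$$
\omega=\frac{B}{1+B},\qquad \theta=1-2\omega,\qquad J=\theta^{-2}>1 .
$$
The binary entropy $H$ and the divergence $D(\cdot\|\cdot)$ are in nats, and $\delta_{GV}(R)<1/2$ solves $H(\delta)=(1-R)\ln2$.

### B. The cavity formula

The energetic cavity equations are
$$
\zeta=\eta^{k-1},\qquad
\eta=\frac{(1+\zeta)^{\ell-1}-B(1-\zeta)^{\ell-1}}{(1+\zeta)^{\ell-1}+B(1-\zeta)^{\ell-1}} . \tag{2}
$$
In the notation of [2], $\eta=2p_+-1$ and $\zeta=2q_+-1$. We take the solution with the smallest $\zeta\ge0$. The energetic exponent is
$$
E_e(B)=E_\infty(B)-\varphi,\qquad E_\infty(B)=(1-R)\ln2-\ln(1+B), \tag{3}
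$$
$$
\varphi=\ln\frac{(1+\zeta)^\ell+B(1-\zeta)^\ell}{1+B}-\frac{\ell(k-1)}{k}\ln(1+\eta^k). \tag{4}
$$
Here $E_\infty$ is the energetic exponent of the random linear model, and $\varphi=(1-R)\theta^k+O(k^2\theta^{2k})$ is the cost of sparsity.

### C. Results

Write $\delta=\delta_{GV}(R)$ and $\delta'=\delta_{GV}(1-R)$, and define
$$
\omega_E=2\delta(1-\delta),\qquad \omega_{LP}=\tfrac12-\sqrt{\delta'(1-\delta')},\qquad
\frac{B_*}{1+B_*}=\min(\omega_E,\omega_{LP}).
$$
The first two quantities are the Elias bound and the first linear programming bound on the relative distance. From now on $p_e=(1-R)/(1+R)$ denotes the critical noise of the random linear model on the BEC.

**Theorem.** *Fix $R$ and a compact set $I$ as specified in one of the cases below. There is $k_0=k_0(R,I)$ such that the following holds for every fixed $k\ge k_0$, as $N\to\infty$.*

*(a) Weight enumerator. If $I\subset(B_*,1)$, then for $B\in I$,*
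$$\min_{C\in\mathcal S_N}U_C(B)=e^{-NE_e(B)+o(N)}.$$

*(b) BEC. If $I\subset(B_*,p_e)$, then for $p\in I$,*
$$\min_{C\in\mathcal S_N}P_C=e^{-NE_e(p)+o(N)}.$$

*(c) BSC. Let $\widetilde B=p^{1/3}(1-p)^{2/3}+p^{2/3}(1-p)^{1/3}$. If every $p\in I\subset(0,1/2)$ satisfies*
$$
\omega>\omega_{LP},\qquad \omega\ln\big(\widetilde B^{3/2}/B^2\big)<E_\infty(B), \tag{5}
$$
*then for $p\in I$,*
$$\min_{C\in\mathcal S_N}P_C=e^{-NE_e(B)+o(N)}.$$

*In each case a random regular code attains the optimal exponent with probability tending to one. Conversely, suppose that a sequence of $M\times N$ matrices with at most $\ell N$ ones attains it. Then, for each fixed radius, all but $o(N)$ nodes of the factor graph have the same neighborhood as in the $(k,\ell)$-regular tree.*

The interval in (b) is never empty. Indeed $p_e/(1+p_e)=(1-R)/2$, and this exceeds $\omega_E$ because $H(\delta)>4\delta(1-\delta)\ln2$. Table I gives some values.

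Part (a) also determines the optimal exponent of the probability of undetected error, which equals $(1-\omega)^NU_C(B)$ on a BSC with flip probability $\omega$.

| $R$ | $B_*$ | $p_e$ |
|---|---|---|
| 1/4 | 0.429 | 0.600 |
| 1/2 | 0.230 | 0.333 |
| 3/4 | 0.087 | 0.143 |

*Table I. Approximate endpoints of the interval of erasure probabilities in part (b).*

In what follows $k$ is large. The constants $c>0$, and those implicit in $O(\cdot)$, depend only on $R$ and $I$.

## III. The dual ferromagnet

### A. Removing the zero codeword

For a function $f$ on $\{0,1\}^N$, put $\hat f(y)=\sum_xf(x)(-1)^{x\cdot y}$. Poisson summation gives
$$
\sum_{x\in C}f(x)=2^{-M}\sum_{u\in\{0,1\}^M}\hat f(A^Tu). \tag{6}
$$
For $f(x)=B^{|x|}$ this becomes $1+U_C=e^{-NE_\infty}\sum_u\theta^{|A^Tu|}$. The last sum is the partition function of a ferromagnet with one spin per check.

When $U_C$ is small, the zero codeword dominates the left-hand side. The information we want is then carried by the ordered phase of the ferromagnet, which is only metastable. We therefore introduce
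$$
Z_\beta(A)=\sum_{u:\ |A^Tu|\le\beta N}\theta^{|A^Tu|}.
$$

**Lemma 1.** *Let $I\subset(B_*,1)$ be compact. There is $\beta=\beta(R,I)>0$ such that, for $B\in I$ and uniformly over all $M\times N$ matrices,*
$$U_C(B)\ge e^{-NE_\infty(B)-o(N)}Z_\beta(A).$$
*If $\omega>\omega_{LP}$ throughout $I$, one may replace $U_C$ by $U_C^{\le}$, the part of the sum (1) with $|x|\le\omega N$.*

The proof is in Appendix A. It matters that $\beta$ does not depend on $k$.

### B. A lattice gas of checks

Identify $u$ with its support $S$. Let $k_a$ be the weight of row $a$, and let $n_i(S)$ be the number of checks of $S$ that contain bit $i$. Then
$$
\theta^{|A^Tu|}=\prod_{a\in S}\theta^{k_a}\prod_iJ^{\lfloor n_i(S)/2\rfloor}. \tag{7}
$$
This is an attractive lattice gas with activities $\theta^{k_a}$. The right-hand side can only decrease if we lower an activity or if, at fixed activities, we delete a link or split a bit into several bits.

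We use this freedom to bound the degrees. First, delete $k_a-k$ links from each check with $k_a>k$. Then split each bit of degree at least $6\ell$ into bits with degrees in $[3\ell,6\ell)$. Call the resulting graph $G$, and give its checks the activities
$$
z_a=\begin{cases}\theta^{k_a}&\text{if }k_a\ge k,\\
\theta^k\,[1+(\theta^{-1}-1)(k-k_a)]&\text{if }k_a<k.\end{cases} \tag{8}
$$
We have $0<z_a\le\theta^{k_a}$ and $z_a\le\epsilon$, where $\epsilon=k\theta^{k-1}$ is exponentially small in $k$. We measure irregularity by
$$
K=\sum_a(k-k_a)_+,\qquad V=\#\{\text{bits of }G\text{ of degree}\neq\ell\}.
$$
The bound on the number of ones gives $\sum_a(k_a-k)_+\le K$.

Call two checks adjacent if they share a bit of $G$. Each check has at most $\Delta=6k^2$ neighbors. It therefore lies in at most $(e\Delta)^n\le k^{3n}$ connected sets of size $n$.

Write $z^X=\prod_{a\in X}z_a$. For a connected set $\gamma$ of checks, with $n_i$ now counted in $G$, define
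$$
w(\gamma)=z^\gamma\min\Big\{\prod_iJ^{\lfloor n_i(\gamma)/2\rfloor},\ (kJ)^{|\gamma|}\Big\},\qquad
\Xi=\sum_S\ \prod_{\gamma\text{ component of }S}w(\gamma). \tag{9}
$$
The cap in (9) keeps the gas dilute on every graph. Each term of $\Xi$ is at most the corresponding weight (7).

Draw $S$ with probability proportional to its term in $\Xi$. A given check belongs to $S$ with probability at most
$$\sum_{\gamma\ni a}w(\gamma)\le\sum_{n\ge1}(k^4J\epsilon)^n\le k^5\epsilon.$$
Since $|A^Tu|\le\sum_{a\in S}k_a$, the mean of $|A^Tu|$ is at most $k^6\epsilon N\le\beta N/2$. Markov's inequality yields
$$
Z_\beta(A)\ge\Xi/2. \tag{10}
$$

### C. Cavity equations on a single graph

Let $\partial a$ and $\partial i$ denote neighborhoods in $G$. Attach a message $\xi_{a\to i}$ to each link, and set
$$
P_i=\sum_{S\subset\partial i}J^{\lfloor|S|/2\rfloor}\prod_{a\in S}\xi_{a\to i}.
$$
This polynomial is affine in each message, so we may write $P_i=P^0_{i,a}+\xi_{a\to i}P^1_{i,a}$. The cavity equations of the uncapped gas are
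$$
h_{i\to a}=P^1_{i,a}/P^0_{i,a},\qquad \xi_{a\to i}=z_a\prod_{j\in\partial a\setminus i}h_{j\to a}. \tag{11}
$$

Allow complex activities in the polydisc $|z_a|\le\rho$, where $\rho=k^{-6}$. If all $|\xi_{a\to i}|\le2\rho$, then $P^0_{i,a}$ and $P^1_{i,a}$ equal $1+O(k\rho)$, and their partial derivatives are $O(1)$. The iteration (11) thus preserves this set of messages, and it has Lipschitz constant $O(k^2\rho)<1$ in the maximum norm. It has a unique fixed point there, which is analytic in $z$ and positive for positive $z$.

At this fixed point, define the Bethe potential
$$
F(z)=\sum_i\ln P_i-\sum_a(|\partial a|-1)\ln(1+y_a),\qquad y_a=z_a\prod_{i\in\partial a}h_{i\to a}. \tag{12}
$$

On a regular graph with $z_a=\theta^k$, all messages are equal. The substitution $\xi=\theta\zeta$, $h=\eta/\theta$ turns (11) into (2) and gives $F=N\varphi$. By uniqueness, the smallest solution of (2) is its only solution with $0\le\zeta\le2\rho$.

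### D. Cycles and irregularities

The next two lemmas show that both kinds of departure from the regular tree increase the potential. They hold for $B$ in any compact subset of $(0,1)$, once $k$ is large, with the activities (8). We write $m(\sigma)\ge2$ for the number of checks on a cycle $\sigma$ of $G$, and $z^\sigma$ for the product of their activities.

**Lemma 2.**
$$\ln\Xi\ge F+\frac14\sum_\sigma\Big(\frac{J-1}2\Big)^{m(\sigma)}z^\sigma .$$

**Lemma 3.**
$$F\ge N\varphi+c\,(\theta^kK+\theta^{2k}V).$$

They are proved in Appendices B and C. Together with Lemma 1 and (10), they give our main inequality. For every code in $\mathcal S_N$,
$$
U_C(B)\ge e^{-NE_e(B)+\Gamma-o(N)},\qquad
\Gamma=c\,(\theta^kK+\theta^{2k}V)+\frac14\sum_\sigma\Big(\frac{J-1}2\Big)^{m(\sigma)}z^\sigma\ \ge0. \tag{13}
$$
When $\omega>\omega_{LP}$ on $I$, the same bound holds for $U_C^\le$.

Appendix D shows that a random regular code satisfies $U_C(B)\le e^{-NE_e(B)+o(N)}$ with probability tending to one. This proves the formula in part (a). By (1), it also proves attainability in parts (b) and (c).

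A sequence that is optimal in (a) must have $\Gamma=o(N)$, so that $K$ and $V$ are $o(N)$. Call a node of $G$ exceptional if it is a check with $k_a\ne k$, a bit of degree different from $\ell$, or a bit that lost a link. There are then $o(N)$ exceptional nodes. By (13), there are also only $o(N)$ cycles of each fixed length that avoid them.

Since $G$ has bounded degrees, all but $o(N)$ of its balls of a fixed radius contain neither an exceptional node nor a cycle. Such balls are the same in $G$ and in the original factor graph. Hence $\Gamma=o(N)$ implies the last assertion of the theorem.

## IV. LDPC codes over the BEC

### A. Reversing the union bound

Let $\nu$ be the dimension of the subcode supported on the erased positions, and let $P_1=\mathbb P(\nu\ge1)$. Then
$$
P_C=\mathbb E[1-2^{-\nu}]\ge P_1/2,\qquad U_C(p)=\mathbb E[2^\nu-1].
$$
To pass from $U_C$ to $P_C$, we must show that large values of $\nu$ do not dominate $U_C$. Isoperimetric inequalities were applied to decoding errors in [17]. We use the following one.

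*Bollobás–Leader theorem [16].* Give $\{0,1\}^N$ the product measure of parameter $p$, and let $Y$ be binomial with parameters $N,p$. If a down-set has measure at least $\mathbb P(Y\le n)$, then the set of points within Hamming distance $t$ of it has measure at least $\mathbb P(Y\le n+t)$.

**Lemma 4.** *Let $\alpha=2p/(1+p)$. Every non-zero binary linear code satisfies*
$$
P_1\ge\min\Big\{\frac{U_C(p)}{2N},\ \mathbb P(Y\ge\alpha N)\Big\}.
$$

*Proof.* Put $b_j=\mathbb P(Y\ge j)$, and let $n$ be the largest integer with $b_n\ge P_1$. Then $1\le n\le N$. If $n<\alpha N$, we have $P_1>b_{n+1}\ge\mathbb P(Y\ge\alpha N)$, as required.

Suppose that $n\ge\alpha N$. The set $\{\nu=0\}$ is a down-set of measure at least $\mathbb P(Y\le n-1)$. One erasure changes $\nu$ by at most one, so the theorem gives $\mathbb P(\nu\ge t+1)\le b_{n+t}$.

For $j\ge n$,
$$\frac{\mathbb P(Y=j+1)}{\mathbb P(Y=j)}\le\frac{(1-\alpha)p}{\alpha(1-p)}=\frac12 .$$
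Hence $b_{n+t}\le2^{1-t}b_{n+1}\le2^{1-t}P_1$ for $t\ge1$. It follows that
$$
U_C(p)=\sum_{t=0}^{N-1}2^t\,\mathbb P(\nu\ge t+1)\le2NP_1 .\qquad\blacksquare
$$

### B. Optimal error exponent

We have $\mathbb P(Y\ge\alpha N)=e^{-ND(\alpha\|p)+o(N)}$, with $D(\alpha\|p)=\alpha\ln2-\ln(1+p)$. The condition $p<p_e$ is equivalent to $\alpha<1-R$, that is, to $D(\alpha\|p)<E_\infty(p)$. Since $E_e\to E_\infty$ uniformly on $I$, we get $D(\alpha\|p)<E_e(p)$ on $I$ for large $k$.

Lemma 4 and (13) now give $P_C\ge e^{-NE_e(p)-o(N)}$ for every $C\in\mathcal S_N$. They also show that equality requires $\Gamma=o(N)$. This proves part (b).

## V. LDPC codes over the BSC

### A. Reversing the union bound

On the BSC we use a second-order Bonferroni inequality, in the manner of [10,12].

**Lemma 5.** *Let $E\ge\omega\ln(\widetilde B^{3/2}/B^2)$. If a sequence of linear codes satisfies $U_C^\le(B)\ge e^{-NE-o(N)}$, then $P_C\ge e^{-NE-o(N)}$.*

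*Proof.* Send the zero codeword. Let $L_i$ be the likelihood ratio of 1 against 0 at position $i$, and let $\mathcal E_x$ be the event $\prod_{i:x_i=1}L_i\ge1$. Then $P_C\ge\frac12\mathbb P\big(\bigcup_{x\in C\setminus\{0\}}\mathcal E_x\big)$.

Suppose that $|x|=|x'|=w$ and $|x+x'|=d$. We have
$$
\mathbb P(\mathcal E_x)\ge\sqrt{\frac p{1-p}}\ \frac{B^w}{w+1},\qquad
\mathbb P(\mathcal E_x\cap\mathcal E_{x'})\le\widetilde B^{\,w+d/2}. \tag{14}
$$
The first bound counts the patterns with $\lceil w/2\rceil$ flips on the support of $x$. The second is Markov's inequality for the cube root of the product of the two likelihood ratios, using $\mathbb EL_i^{1/3}=\mathbb EL_i^{2/3}=\widetilde B$. Note that $B\le\widetilde B\le1$.

Fix $\kappa>0$, put $\tau=e^{-N(E+\kappa)}$, and let $\mathcal N(w)$ be the number of codewords of weight $w$. Take the smallest $w\ge1$ with $\mathcal N(w)B^w\ge\tau$. For large $N$ it exists and is at most $\omega N$. Select $n=\lceil\tau B^{-w}\rceil$ codewords of weight $w$.

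For a selected word $x$, summing over the other selected words gives
$$
\sum_{x'}\mathbb P(\mathcal E_x\cap\mathcal E_{x'})
\le\widetilde B^w\Big[\sum_{1\le d<w}\tau B^{-d}\widetilde B^{d/2}+(n-1)\widetilde B^{w/2}\Big]
\le N\tau B^w\Big(\frac{\widetilde B^{3/2}}{B^2}\Big)^w\le Ne^{-\kappa N}B^w .
$$
By (14), this is at most $\mathbb P(\mathcal E_x)/2$ for large $N$. Bonferroni's inequality then gives $P_C\ge c\,nB^w/N\ge c\,\tau/N$. Finally let $\kappa\to0$. $\blacksquare$

### B. Optimal error exponent

For large $k$, the second inequality of (5) remains strict on $I$ when $E_\infty$ is replaced by $E_e$. Lemma 5 with $E=E_e$, together with (13), gives the lower bound in part (c). If $\Gamma/N$ stays bounded away from zero along a subsequence, the lemma applies with some $E<E_e$, and the sequence is not optimal. This completes the proof of the theorem.

Conditions (5) hold on a non-empty open interval for every sufficiently small $R$. To see this, write $\omega_{LP}=\frac12-v$, so that $R=o(v)$ as $R\to0$. At $\omega=\omega_{LP}$ we have
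$$E_\infty\sim2v,\qquad \ln B\sim-4v,\qquad \ln\widetilde B\sim\tfrac89\ln B.$$
The left-hand side of the second inequality in (5) is thus asymptotic to $4v/3<2v$, and the inequality persists slightly above $\omega_{LP}$. As a numerical example, (5) holds for $R=1/10$ and $p=1/8$.

## VI. Conclusion

For large fixed degrees, and in the ranges of noise given by the theorem, the energetic exponent of [2] cannot be improved without lowering the rate or adding ones to the parity-check matrix. A positive density of irregular nodes or of short cycles makes the exponent strictly worse. In terms of the large deviations over codes considered in [2], there are no codes with a better than typical exponent in this regime, however rare.

The proof needs a large $k_0$, which we have not tried to estimate. It says nothing about small degrees such as $(k,\ell)=(6,3)$, the main numerical example of [2]. It also leaves open the optimal exponent on the BEC for $p\le B_*$ and $p\ge p_e$, and on the BSC outside (5).

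## Appendix A: Test functions

We prove Lemma 1. Let $\pi(x)=\omega^{|x|}(1-\omega)^{N-|x|}=B^{|x|}/(1+B)^N$. For each integer $0\le j\le\beta N$ we construct a function $f$ with the following properties, uniformly in $j$:

1. $f\le e^{o(N)}\pi$;
2. $\hat f\ge0$ everywhere, and $\hat f(y)\ge e^{-o(N)}\theta^j$ when $|y|=j$;
3. $f(0)\le2^{-M}e^{-cN}$.

Choose the value $j$ of $|A^Tu|$ that contributes most to $Z_\beta$. Then (6) gives
$$
e^{o(N)}\frac{U_C(B)}{(1+B)^N}\ge\sum_{x\in C\setminus\{0\}}f(x)\ge2^{-M}\big(e^{-o(N)}Z_\beta-e^{-cN}\big).
$$
Since $Z_\beta\ge1$, the lemma follows. The second construction below has $f\le0$ for $|x|\ge\omega N$, which gives the statement about $U_C^\le$. In both constructions, compactness allows $\beta$ to be chosen uniformly on $I$.

The functions are variants of those behind the Elias bound and the first linear programming bound [18]. The use of a power of the adjacency operator follows [19]. The additional property needed here is the sharp lower bound in item 2 at $y\ne0$.

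### 1. The case $\omega>\omega_E$

Write $\omega=2q(1-q)$ with $\delta_{GV}(R)<q<1/2$, and let $q_1$ be the midpoint of $\delta_{GV}(R)$ and $q$. Put $g(x)=q^{|x|}(1-q)^{N-|x|}$ if $|x|\ge q_1N$, and $g(x)=0$ otherwise. Take $f=g*g$.

Without the truncation this convolution would equal $\pi$, so $f\le\pi$. Next, $\hat f=\hat g^2$, and
$$\hat g(y)\ge\theta^{|y|/2}-e^{-ND(q_1\|q)}.$$
Item 2 follows if $\beta\ln(1/\theta)\le D(q_1\|q)$. Finally $f(0)=\sum_xg(x)^2\le\max g\le e^{-NH(q_1)}$, which gives item 3.

### 2. The case $\omega>\omega_{LP}$

Put $r=\frac12-\sqrt{\omega(1-\omega)}$. Then $\theta=2\sqrt{r(1-r)}$ and $r<\delta_{GV}(1-R)$. Choose $\beta$ with $r+\beta<\delta_{GV}(1-R)$, and set
$$
n=\lceil r(N-j)+N^{3/4}\rceil+1,\qquad s=\lfloor j/2\rfloor+n,\qquad L=\lfloor\sqrt N\rfloor .
$$
For large $N$ we have $rN+N^{3/4}\le s\le(r+\beta)N-1$. Let $\Lambda$ be the set of words of weight $s$ or $s+1$, and define
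$$
f(x)=2^{-N}r^s(1-r)^{N-s}\ \widehat{1_\Lambda}(x)^2\left[\Big(\frac{N-|x|}{(1-\omega)N}\Big)^L-1\right].
$$

*Item 1.* The bracket is at most $2^L$, and it is non-positive for $|x|\ge\omega N$. Let $w=|x|\le\omega N$. The number $\widehat{1_\Lambda}(x)$ is the sum of the coefficients of $\lambda^s$ and $\lambda^{s+1}$ in $(1+\lambda)^{N-w}(1-\lambda)^w$.

On the circle $|\lambda|=t$, with $t=\sqrt{r/(1-r)}$, the squared modulus of this polynomial is
$$
\Big(\frac2{1-r}\Big)^N(1-v)^{N-w}v^w,\qquad v=\frac{1-\theta\cos(\arg\lambda)}2\ge\omega .
$$
Since $w/N\le\omega$, it is largest at $v=\omega$. Cauchy's estimate gives $f(x)\le2^L(1+1/t)^2\pi(x)$.

*Item 3.* We have $r^s(1-r)^{N-s}|\Lambda|\le t^{-2}$ and $|\Lambda|\le e^{NH(r+\beta)}$. Thus $f(0)\le t^{-2}2^{L-N}e^{NH(r+\beta)}$, and $H(r+\beta)<R\ln2$.

*Item 2.* Let $\mathcal A$ be the adjacency operator of the cube, and put $W=(N+\mathcal A)/((1+\theta)N)$. Under Fourier transformation $\mathcal A$ corresponds to multiplication by $N-2|x|$, so
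$$
\hat f=r^s(1-r)^{N-s}\ 1_\Lambda*\big((W^L-1)1_\Lambda\big).
$$
We claim that $W^L1_\Lambda\ge2\cdot1_\Lambda$. Let $e_d$ be the normalized indicator of the words of weight $d$. Since $W$ has non-negative entries and preserves radial functions, it suffices to show $\langle e_d,W^Le_d\rangle\ge2$ for $d=s,s+1$.

For $|d-s|\le L+1$,
$$\langle e_d,\mathcal Ae_{d+1}\rangle=\sqrt{(d+1)(N-d)}\ge b,\qquad b=N\big(\theta/2+cN^{-1/4}\big)\le N/2.$$
The required diagonal entries of $(N+\mathcal A)^L$ are therefore at least the constant coefficient of $(N+b\lambda+b/\lambda)^L$. This Laurent polynomial is non-negative on the unit circle, so its constant coefficient is the largest of its $2L+1$ coefficients. Hence
$$
\langle e_d,W^Le_d\rangle\ge\frac{(1+cN^{-1/4})^L}{2L+1}\longrightarrow\infty,
$$
which proves the claim.

It follows that $\hat f\ge r^s(1-r)^{N-s}\,1_\Lambda*1_\Lambda\ge0$. For $|y|=j$, count the words with $\lfloor j/2\rfloor$ ones on the support of $y$ and $n$ ones elsewhere. These words lie in $\Lambda$, as do their translates by $y$. Therefore
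$$
\hat f(y)\ge\binom j{\lfloor j/2\rfloor}r^{\lfloor j/2\rfloor}(1-r)^{\lceil j/2\rceil}\binom{N-j}nr^n(1-r)^{N-j-n}\ge\frac{\theta^j}{j+1}\,e^{-o(N)}.\qquad\blacksquare
$$

## Appendix B: The contribution of cycles

We prove Lemma 2. Each single cycle makes a positive correction to the Bethe potential, and we show that these corrections outweigh all the others. The one-cycle term is that of the loop series [20], whose polymer expansion was studied for LDPC codes in [21]. Domination of general subgraphs by short cycles is also the idea behind Lovász's local Sidorenko theorem [22].

### 1. Graphs with at most one cycle

At the fixed point of (11), define the local distributions
$$
b_i(u)=P_i^{-1}J^{\lfloor n_i/2\rfloor}\prod_{a\in\partial i}\xi_{a\to i}^{u_a},\qquad b_a(u_a)=\frac{y_a^{u_a}}{1+y_a}.
$$
For a cycle $\sigma=(a_1,i_1,\dots,a_m,i_m)$, oriented arbitrarily and with $a_{m+1}=a_1$, put
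$$
r_\sigma=\prod_{t=1}^m\big[b_{i_t}(u_{a_{t+1}}=1\mid u_{a_t}=1)-b_{i_t}(u_{a_{t+1}}=1\mid u_{a_t}=0)\big].
$$
Let $\xi,\xi'$ be the messages sent to $i_t$ by $a_t$ and $a_{t+1}$, and expand $P_{i_t}=P^{00}+\xi P^{10}+\xi'P^{01}+\xi\xi'P^{11}$. The $t$-th factor of $r_\sigma$ is
$$
\frac{\xi'\,(P^{00}P^{11}-P^{10}P^{01})}{(P^{00}+\xi'P^{01})(P^{10}+\xi'P^{11})}=(J-1)\,z_{a_{t+1}}\,[1+O(k^2\rho)], \tag{B1}
$$
because $P^{11}=J+O(k\rho)$ while the other three coefficients are $1+O(k\rho)$. This formula defines $r_\sigma$ analytically on the whole polydisc.

Consider the remainder
$$
Q(z)=\ln\Xi(z)-F(z)-\sum_\sigma\ln(1+r_\sigma(z)).
$$
For a set $X$ of checks, let $z_X$ be obtained from $z$ by setting the activities outside $X$ to zero. Let $G[X]$ be the subgraph formed by $X$ and the bits adjacent to it. Then $Q(z_X)$ is additive over the connected components of $X$.

*If $X$ is connected and $G[X]$ has at most one cycle, then $Q(z_X)=0$ for positive $z$.* Indeed, every connected $\gamma\subset X$ satisfies
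$$\sum_i\lfloor n_i(\gamma)/2\rfloor\le\sum_i(n_i(\gamma)-1)_+\le|\gamma|,$$
so the cap in (9) is inactive. By (11) and (12), the weight of a configuration equals
$$e^F\prod_ib_i\prod_{a\in X}b_a^{1-|\partial a|}.$$
The marginals of $b_i$ are the $b_a$, so we can sum over the spins from the leaves inward. On a tree this gives $\Xi=e^F$. If there is one cycle $\sigma$, there remains the trace of a product of $2\times2$ stochastic matrices. This product has eigenvalues $1$ and $r_\sigma$, so $\Xi=e^F(1+r_\sigma)$.

### 2. Bounding the remainder

*Kotecký–Preiss theorem [15].* Consider a finite polymer system with complex weights $w$. Suppose that, for every polymer $\gamma$,
$$\sum_{\gamma'\text{ incompatible with }\gamma}|w(\gamma')|\,e^{|\gamma'|}\le|\gamma|.$$
Then the partition function is non-zero, and its logarithm is an absolutely convergent sum over clusters. The clusters incompatible with $\gamma$ contribute at most $|\gamma|$ in total absolute value.

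Our polymers are the connected sets of checks, and two are incompatible if they meet or are adjacent. On the polydisc, the sum in the hypothesis is at most
$$|\gamma|(\Delta+1)\sum_{n\ge1}(e^2\Delta kJ\rho)^n=O(|\gamma|/k).$$
Applying the theorem to the singletons of $X$ gives $|\ln\Xi(z_X)|\le|X|$.

Also $|F(z_X)|\le|X|$, directly from (12). A check lies on at most $\Delta^m$ cycles with $m$ checks, so (B1) bounds the cycle sum by $|X|$ as well. Thus $|Q(z_X)|\le3|X|$ on the polydisc.

Define
$$Q_X(z)=\sum_{Y\subset X}(-1)^{|X\setminus Y|}Q(z_Y),\qquad\text{so that}\qquad Q=\sum_XQ_X.$$
By additivity and the preceding subsection, $Q_X$ vanishes unless $X$ is connected and $G[X]$ has at least two cycles. It also vanishes when $z_a=0$ for some $a\in X$. The Schwarz lemma, applied in each variable, gives
$$
|Q_X|\le3|X|\,2^{|X|}\rho^{-|X|}\,|z^X|\le k^{7|X|}\,|z^X|. \tag{B2}
$$

Pairs need a finer estimate. Let $X=\{a,b\}$, where $a$ and $b$ share $j\le k$ bits. From (11), the coefficient of $z_az_b$ in $y_a$ and in $y_b$ is $j(J-1)$. In $\ln P_i$, for a shared bit, it is $(2j-1)(J-1)$. A bit adjacent to $a$ but not to $b$ has $P_i=1+y_a$, and symmetrically. Substitution in (12) gives
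$$
\partial_{z_a}\partial_{z_b}F(0)=j(2j-1)(J-1)-2(j-1)j(J-1)=j(J-1). \tag{B3}
$$
There are $\binom j2$ cycles in $G[X]$. The value of $Q_X/(z_az_b)$ at the origin is therefore
$$
\min\{J^j,(kJ)^2\}-1-j(J-1)-\binom j2(J-1)^2\ \ge0 .
$$
By (B2), $Q_X/(z_az_b)$ is bounded by $k^{14}$. One more application of the Schwarz lemma gives, for the activities (8),
$$
Q_X\ge-2k^{20}\epsilon\,z_az_b . \tag{B4}
$$

### 3. Charging each term to a shortest cycle

Let $X$ be connected, with at least two cycles in $G[X]$. Assign $X$ to a shortest cycle $\sigma$ of $G[X]$, and let $m=m(\sigma)$. We claim that $|X|\ge5m/4$ unless $|X|=m=2$.

The graph $G[X]$ contains one of two subgraphs: three internally disjoint paths with common endpoints, or two edge-disjoint cycles joined by a possibly trivial path. Every cycle has at least $2m$ links, so either subgraph has at least $3m$ links. Its degrees are at least two and exceed two by a total of two. If it contains $n$ checks, it therefore has at most $2n+2$ links.

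Hence $|X|\ge\lceil3m/2\rceil-1$, which is at least $5m/4$ for $m\ge3$. For $m=2$ the claim is immediate.

When $n\ge5m/4$ we have $n\le5(n-m)$. By (B2) and (B4), the sets assigned to $\sigma$ contribute at least
$$
-z^\sigma\Big[\sum_{n\ge5m/4}k^{10n}\epsilon^{n-m}+2k^{20}\epsilon\,1_{m=2}\Big]\ge-4\,(k^{50}\epsilon)^{m/4}z^\sigma .
$$
On the other hand, (B1) gives
$$\ln(1+r_\sigma)\ge\frac12\Big(\frac{J-1}2\Big)^mz^\sigma.$$
Since $k^{50}\epsilon\to0$, for large $k$ the loss is at most half of this gain, simultaneously for all $m\ge2$. Summing over $\sigma$ proves Lemma 2. $\blacksquare$

## Appendix C: Irregular codes

We prove Lemma 3. Expand $F(\lambda z)=\sum_{n\ge1}\lambda^nF_n$, which converges for $|\lambda|<\rho/\epsilon$. Let $F_n^{\rm reg}$ be $M$ times the corresponding coefficient per check of a regular graph with activities $\theta^k$. Then $\sum_nF_n^{\rm reg}=N\varphi$.

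For a single active check, $F=\ln(1+z_a)$. Together with (B3), this gives
$$
F_1=\sum_az_a,\qquad F_2=-\frac12\sum_az_a^2+(J-1)\sum_i\sum_{\{a,b\}\subset\partial i}z_az_b .
$$

**First order.** For $k_a>k$, Bernoulli's inequality gives $z_a\ge\theta^k[1-(1-\theta)(k_a-k)]$. Using (8) and $\sum_a(k_a-k)_+\le K$, we obtain
$$
F_1-F_1^{\rm reg}\ge\theta^{k-1}(1-\theta)^2K. \tag{C1}
$$

**Second order.** The graph $G$ has $\ell N-K$ links. It has $N+N'$ bits, where $N'$ is at most the number of its bits of degree at least $3\ell$. Sum the identity
$$\binom d2=\Big(\ell-\frac12\Big)d-\frac{\ell^2}2+\frac{(d-\ell)^2}2$$
over the bits of $G$. This gives
$$
\sum_i\binom{|\partial i|}2=N\binom\ell2-\Big(\ell-\frac12\Big)K-\frac{N'\ell^2}2+\frac12\sum_i(|\partial i|-\ell)^2\ \ge N\binom\ell2-\ell K+\frac V2 .
$$
The inequality uses $(d-\ell)^2\ge\ell^2+1$ for $d\ge3\ell$.

At most $2K$ checks have $k_a\ne k$. Resetting their activities to $\theta^k$ changes $F_2$ by $O(k^2\epsilon^2K)$. Hence
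$$
F_2-F_2^{\rm reg}\ge\tfrac12(J-1)\theta^{2k}V-O(k^2\epsilon^2K). \tag{C2}
$$

**Higher orders.** Write $F=\sum_af_a$, with
$$
f_a=\sum_{i\in\partial a}\frac{\ln P_i}{|\partial i|}-(|\partial a|-1)\ln(1+y_a).
$$
On the polydisc $|f_a|\le1$. The coefficient of $\lambda^n$ in $f_a(\lambda z)$ therefore has modulus at most $(\epsilon/\rho)^n$, and the same is true in the regular case.

Each iteration of (11) fixes one more Taylor coefficient of the messages. The coefficient of $\lambda^n$ in $f_a$ thus depends only on the tree of non-backtracking paths from $a$, up to the checks at distance $n$ and their bits. It takes its regular value unless some check within distance $n$ of $a$ has $k_b\neq k$ or touches a bit of degree different from $\ell$.

There are at most $2K+6kV$ checks of these two kinds. Consequently
$$
\sum_{n\ge3}|F_n-F_n^{\rm reg}|\le2(2K+6kV)\sum_{n\ge3}\Big(\frac{(\Delta+1)\epsilon}\rho\Big)^n\le k^{O(1)}\theta^{3k}(K+V). \tag{C3}
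$$
For large $k$, the gain in (C1) absorbs the losses proportional to $K$, and the gain in (C2) absorbs those proportional to $V$. This proves Lemma 3. $\blacksquare$

## Appendix D: The union bound for random regular codes

This is Gallager's first-moment argument [1]. We include it to check that it gives exactly (3) for $B$ in a compact subset of $(0,1)$ and large $k$.

Match the $\ell N$ bit sockets uniformly to the $kM$ check sockets, and reduce multiple links modulo two. At fixed degrees the graph is simple with probability bounded away from zero. The conclusion will therefore also hold for uniformly random regular factor graphs.

### 1. Weight enumerator and minimum distance

Let $g(s)=[(1+s)^k+(1-s)^k]/2$. The mean number of codewords of weight $w=\delta N$ is
$$
\mathbb E\,\mathcal N(w)=\binom Nw\binom{\ell N}{\ell w}^{-1}[s^{\ell w}]\,g(s)^M\le(\ell N+1)\,e^{N\Sigma(\delta)},
$$
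where
$$
\Sigma(\delta)=(1-\ell)H(\delta)+\frac\ell k\inf_{s>0}\ln\frac{g(s)}{s^{k\delta}}
\le H(\delta)+(1-R)\ln\frac{1+(1-2\delta)^k}2. \tag{D1}
$$
The last inequality comes from the choice $s=\delta/(1-\delta)$.

The $\ell w$ sockets of a codeword can be paired within checks. For $w\le N/(8k)$ and large $k$, a union bound over the pairings gives
$$\mathbb E\,\mathcal N(w)\le(eN/w)^w(2kw/N)^{\ell w/2}\le(w/N)^w .$$
The sum of these terms tends to zero.

For $1/(8k)\le\delta\le\delta_0$, the bound (D1) is at most $H(\delta_0)+(1-R)\ln[(1+e^{-1/4})/2]$. This is negative for a small $\delta_0$ independent of $k$. With probability tending to one, the minimum distance is thus at least $\delta_0N$. We also choose $\delta_0<\omega$ for all the values of $B$ considered.

### 2. The saddle point

By Markov's inequality, it remains to show that
$$\Sigma(\delta)+\delta\ln B\le-E_e(B)\qquad\text{for }\delta\in[\delta_0,1].$$

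Near $\delta=1$, the left-hand side is at most $H(\delta)+\delta\ln B$. This is close to $\ln B$, and $\ln B<-E_\infty-R\ln2$. On the rest of the interval, (D1) bounds it by $-E_\infty-D(\delta\|\omega)$ plus a term that vanishes as $k\to\infty$. Since $E_e\to E_\infty$, a maximum greater than $-E_e$ would have to lie at an interior point $\delta<1/2$ close to $\omega$.

At such a point, the infimum in (D1) is attained at a unique $s$, which depends smoothly on $\delta$. Put
$$\eta=\frac{1-s}{1+s},\qquad\zeta=\eta^{k-1},\qquad t=\frac{1-\zeta}{1+\zeta}.$$
Stationarity in $s$ and in $\delta$ gives
$$
\frac\delta{1-\delta}=st,\qquad s=Bt^{\ell-1}. \tag{D2}
$$
The second equation is (2). The first, with $\delta<1/2$, forces $0<\eta<1-2\delta$. Thus $\zeta$ is exponentially small in $k$, and by Sec. III C it is the smallest solution of (2).

Substituting $H(\delta)=-\delta\ln(st)-\ln(1-\delta)$ and using (D2), we find
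$$
\Sigma(\delta)+\delta\ln B=(\ell-1)\ln(1-\delta)+\ell\ln(1+s)+\frac\ell k\ln\frac{1+\eta^k}2 .
$$
Equations (D2) also give
$$
(1-\delta)(1+s)=\frac{1+\zeta}{1+\eta^k},\qquad (1+\zeta)^\ell+B(1-\zeta)^\ell=\frac{(1+\zeta)^\ell}{1-\delta}.
$$
The value at the stationary point is therefore exactly $-E_e(B)$, so the maximum cannot exceed it. $\blacksquare$
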